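# Spectral gaps determine the universal approximation property of diffusion-based neural networks with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Honda's continuous neural network, whose layers evolve by a semilinear heat equation, with a trainable bias. The depth is unlimited, each layer has Hilbert–Schmidt norm at most $M$, and the output weights must stay bounded as the error tends to zero. Let $L$ be the Lipschitz constant of the activation and $\lambda_n$ the eigenvalues of the diffusion operator. For every bounded domain and every non-affine Lipschitz activation, the network approximates all continuous $\mathbb R^q$-valued maps on compact subsets of $L_2$ if and only if every gap $\lambda_{n+1}-\lambda_n$ is less than $2LM$ and $\lambda_1+\dots+\lambda_q<\sqrt q\,LM$.

Thus no bound $M$ suffices on an interval or a square, whereas on cubes of dimension at least three the scalar network is universal exactly when $LM>\lambda_1$. On the unit interval, with diffusion coefficient $\nu$ and $J\ge2$ inputs encoded as a step function, the exact condition for scalar outputs is $LM>\pi^2\nu(J+\frac12)$.

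**Mathematics Subject Classification:** 35Q93; 35B42; 41A65; 68T07

**Keywords:** Universal approximation; Over-smoothing; Spectral gap; Inertial manifold; Ensemble control

## 1 Introduction

A residual network can be read as a discretized differential equation in which depth is time. Honda [7] also makes the neuron index continuous, adds diffusion in that index, and gives a universal approximation theorem for the resulting parabolic equation. Two questions lie behind this model.

(i) A neural ODE has a fixed finite width, whereas the state of a PDE is infinite-dimensional. Do the restrictions caused by finite width disappear?

(ii) Diffusion causes over-smoothing, the loss of expressive power found in deep graph neural networks [13]. How much expressive power survives it?

A density theorem with unrestricted weights settles neither question. The heat flow is injective, so a large output layer can recover what diffusion has damped. Indeed, density holds under any positive bound on the hidden weights (Lemma 8). Over-smoothing concerns the regime in which the layers have bounded norm, the depth is large, and the output weights do not blow up.

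We determine exactly when the network is universal in this regime. There are two obstructions and no others. Contraction of volumes limits the number of outputs. A large gap in the spectrum limits the number of inputs. The index of the first large gap plays the part of a finite width, although the network has a continuum of neurons.

Section 2 fixes notation and Sect. 3 formulates the problem. The results are stated in Sect. 4 and compared with earlier work in Sect. 5. Section 6 prepares the tools, and Sect. 7 proves the main theorems. Section 8 treats cubes, small diffusion, and the equation of [7] without a bias. Section 9 concludes.

## 2 Notations

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set, and let $H=L_2(\Omega)$ have inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, that is, the $L_2(\Omega\times\Omega)$ norm of the kernel.

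Given $\nu>0$, let $A=-\nu\Delta$ with the Dirichlet condition, and put $S(t)=e^{-tA}$. The eigenvalues of $A$, repeated according to multiplicity, are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $e_k$. Each $e_k$ is bounded, $e_1>0$, and $S(t)$ is compact for $t>0$ [2]. We put $X_m=\operatorname{Span}\langle e_1,\dots,e_m\rangle$ and identify it with $\mathbb R^m$. The orthogonal projection onto $X_m$ is $P_m$.

For $\Omega=I=(0,1)$, we denote by $E_J$ the space of functions that are constant on each interval $((j-1)/J,j/J]$. The open ball of radius $r$ about $0$ in a finite-dimensional space is $B_r$. A piecewise continuous function has finitely many pieces and has one-sided limits.

## 3 Formulation: diffusion-based neural networks with bounded weights

Throughout, $\phi:\mathbb R\to\mathbb R$ is Lipschitz continuous and not affine, and $L$ is its least Lipschitz constant. This is the class of activations in [7], since a Lipschitz polynomial is affine. The network is

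$$
\begin{cases}
u_t-\nu\Delta u=\phi\left(\int_\Omega w_1(t,x,y)u(t,y)\,dy+\theta(t,x)\right)&\text{in }\Omega\times(0,T),\\
u=1\ \text{ on }\partial\Omega,\qquad u(0)=u_0\in H.
\end{cases}\tag{3.1}
$$

Honda takes $\Omega=I$, $u_0\in E_J$ and $\theta=0$, and obtains biases from the boundary value. We keep the bias as a separate parameter because it does not affect the Lipschitz bound of a layer. The case $\theta=0$ is treated in Sect. 8.2.

Let $W(t)$ be the operator with kernel $w_1(t,\cdot,\cdot)$. With $v=u-1$ and $b=\theta+W1$, problem (3.1) reads

$$
v'+Av=\phi(W(t)v+b(t)),\qquad v(0)=u_0-1.\tag{3.2}
$$

Fix $M>0$. A control $(T,W,b)$ is *admissible* if $0\le T<\infty$, $b\in L_\infty(0,T;H)$, and $W$ is measurable with $\|W(t)\|_{HS}\le M$. The right-hand side of (3.2) is then $LM$-Lipschitz in $v$. Hence there is a unique mild solution in $C([0,T];H)$, and it depends Lipschitz continuously on $u_0$.

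Let $\mathscr F_q(M,R)$ be the set of maps

$$
f(u_0)=W_0u(T)+b_0
$$

given by admissible controls, vectors $b_0\in\mathbb R^q$, and linear maps $W_0:H\to\mathbb R^q$ with $\|W_0\|\le R$.

**Definition 1** The network is *stably universal* on a compact set $K\subset H$, with $q$ outputs, if for every $F\in C(K;\mathbb R^q)$ there is $R<\infty$ such that $F$ is a uniform limit on $K$ of elements of $\mathscr F_q(M,R)$.

The bound $R$ may depend on the target but not on the accuracy. The depth must be left free, since otherwise $\mathscr F_q(M,R)$ would be equi-Lipschitz.

**Definition 2** The *effective width* is

$$
N=\min\{n\ge1:\lambda_{n+1}-\lambda_n\ge2LM\},\qquad\min\emptyset=\infty .
$$

## 4 Main results

**Theorem 1** *The network is stably universal with $q$ outputs on every compact subset of $H$ if and only if*

$$
\lambda_{n+1}-\lambda_n<2LM\quad\text{for all }n\ge1\tag{G}
$$

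*and*

$$
\lambda_1+\dots+\lambda_q<\sqrt q\,LM.\tag{V}
$$

*If both conditions hold, one can take $R=C_*\sup_K|F|$, where $C_*$ depends only on $\Omega,\nu,\phi,M,q$.*

*If either fails, there are a finite-dimensional closed ball $K$, a Hölder continuous map $F$ and a constant $c>0$ with the following property: if $f\in\mathscr F_q(M,R)$ and $\sup_K|f-F|\le\varepsilon$, where $0<\varepsilon<\frac14$, then $R\ge c/\varepsilon$.*

When (G) fails, inputs of small dimension can still be processed.

**Theorem 2** *Assume* (V). *Let $E\subset H$ be a $J$-dimensional subspace containing an almost everywhere positive function. If $J+q\le N$, the network is stably universal with $q$ outputs on every compact subset of $E$, again with $R=C_*\sup_K|F|$.*

For the encoding used in [7], this condition is exact.

**Theorem 3** *Let $\Omega=I$, $q=1$ and $J\ge2$. The network is stably universal on every compact subset of $E_J$ if and only if $N\ge J+1$, that is, if and only if*

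$$
LM>\pi^2\nu\left(J+\tfrac12\right).\tag{4.1}
$$

*If* (4.1) *fails, the lower bound of Theorem* 1 *holds on the unit ball of $E_J$.*

**Corollary 1** *Let $\Omega=(0,1)^d$. If $d\le2$, there is no $M$ for which the network is stably universal on every compact subset of $H$. If $d\ge3$, it has this property if and only if* (V) *holds. For $q=1$ the condition is $LM>d\pi^2\nu$.*

*Remark 1* The necessary conditions hold for all biases, so they apply to the equation of [7] as it stands. Theorem 3 concerns the step-function encoding. We do not assert necessity for other encodings, such as one that leaves the lowest modes empty.

## 5 Comparison with existing works

Honda [7, Theorem 3] considers a fixed depth, an interval and unrestricted weights. He leaves higher dimensions and small diffusion for future work. Chen, He and Tai [1] prove universality of neural flows between Hilbert spaces, with trainable lifting and projection maps and no prescribed norm bound. Rakotomalala and Zimmer [14] construct inertial manifolds for dissipative neural fields and bound their dimension. They also prove approximation theorems, in which the connection operators have no prescribed bound.

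Oono and Suzuki [13] show that deep graph networks lose expressive power when diffusion dominates the weights. The analogue of their condition here is $LM<\lambda_1$. Corollary 1 shows that, for scalar outputs, this critical value is the exact boundary of universality on cubes of dimension at least three. On the interval and the square, universality fails arbitrarily far beyond it.

The closest work in spirit is that of Kuehn and Kuntz [10] on neural delay equations. They use a finite-dimensional inertial manifold to show that an infinite-dimensional state space does not by itself give universality under weight bounds. They obtain a negative result for sufficiently small memory and a positive result for sufficiently large memory. Our conditions are necessary and sufficient, including the cases of equality, for each fixed activation.

For ordinary ReLU networks with $J$ inputs and $q$ outputs, the minimal width lies between $J+1$ and $J+q$ [6]; see also [8]. Theorems 2 and 3 recover these numbers for $N$. Reserving coordinates for the output, and using the activation where it is nearly linear, are familiar from narrow networks [9]. There the activation is linearized by rescaling with large weights, which is not available here.

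Spectral gaps are central to the theory of inertial manifolds [5], where the sharp constant is due to Miklavčič [12] and Romanov [15]. Our negative results use a version of the invariant cones of that theory [17] and the classical trace estimate for volumes [16]. Eden, Kalantarov and Zelik [4] exchange neighbouring modes by time-dependent rotations when the gaps are small. Following Romanov, they also construct equations without $C^1$ inertial manifolds once the Lipschitz constant exceeds both $\lambda_1$ and half the supremum of the gaps. The first step of Lemma 6 is a rank-one version of their exchange.

In [4] the nonlinearity is chosen freely to produce one counterexample. Here it must have the form (3.1), and every continuous target must be reached. The main new steps are these.

(i) We mix neurons to produce an activation that is linear to any prescribed order, with arbitrarily little loss in $LM$.

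(ii) We show that, below the first large gap, bounded linear controls generate every matrix of positive determinant up to a scalar.

(iii) We combine these facts to replace an arbitrarily large output layer by a bounded one, at the cost of depth alone.

## 6 Preliminary results

We use two classical results.

**Lemma 1** ([11]) *For compact $K\subset\mathbb R^n$, the functions $\xi\mapsto\phi(\omega\cdot\xi+\beta)$, with $\omega\in\mathbb R^n$ and $\beta\in\mathbb R$, span a dense subspace of $C(K)$.*

**Lemma 2** (Lyapunov's theorem, in the form of [3]) *Let $h\in L_1(\Omega;\mathbb R^n)$, and let $g_1,\dots,g_k\ge0$ be measurable with $\sum_jg_j\le1$. There are disjoint measurable sets $\Omega_j\subset\Omega$ with $\int_{\Omega_j}h=\int_\Omega g_jh$ for all $j$.*

### 6.1 Realizable maps

Let $\mathcal R_0$ consist of the maps $v(0)\mapsto v(T)+h$, where $v$ solves (3.2) with an admissible control and $h\in H$. Let $\mathcal R$ consist of the continuous maps $H\to H$ that are, on each compact set, uniform limits of elements of $\mathcal R_0$.

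**Lemma 3** *The class $\mathcal R$ is closed under composition. It contains the translations, the maps $S(t)$, and the time-$T$ map of*

$$
z'+Az=\phi(W(t)z+\beta)-\phi(\beta)\tag{6.1}
$$

*whenever $\beta\in H$ and $\|W(t)\|_{HS}\le M$. If $\Phi\in\mathcal R$ and $\|W_0\|\le R$, then on each compact set $W_0\Phi$ is a uniform limit of elements of $\mathscr F_q(M,R)$.*

*Proof* If $v$ solves (3.2), then $v-S(t)h$ solves it with bias $b+WS(t)h$. A translation before a network can therefore be moved behind it. Concatenating controls now shows that $\mathcal R_0$ is closed under composition.

To approximate $\Phi_2\circ\Phi_1$ on a compact set $K$, first choose $\tilde\Phi_1\in\mathcal R_0$ so close to $\Phi_1$ that $\Phi_2\circ\tilde\Phi_1$ is close to $\Phi_2\circ\Phi_1$ on $K$. Then approximate $\Phi_2$ on the compact set $\tilde\Phi_1(K)$.

For (6.1), let $\bar v'+A\bar v=\phi(\beta)$ with $\bar v(0)=0$, and take $b=\beta-W\bar v$ and $z=v-\bar v$. The case $W=0$ gives $S(t)$. The last assertion holds because $\Phi(\cdot+1)\in\mathcal R$ and $b_0$ absorbs final translations. □

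### 6.2 Effective activations

Let $\mathcal C$ be the closure, under locally uniform convergence, of the finite sums

$$
\Psi(s)=\sum_i\alpha_i\big[\phi(p_is+\beta_i)-\phi(\beta_i)\big],\qquad\alpha_i\ge0,\quad\sum_i\alpha_i\le1,\quad\sum_i\alpha_ip_i^2\le1.\tag{6.2}
$$

This set is convex and contains $0$. Its elements vanish at $0$ and are $L$-Lipschitz. If $\Psi\in\mathcal C$ and $\kappa\ge1$, then $\kappa^{-2}\Psi(\kappa\,\cdot)\in\mathcal C$.

Diffusion averages finely interleaved neurons, so every element of $\mathcal C$ can serve as an activation. The proof is a relaxation argument of the usual kind and is given in the Appendix.

**Lemma 4** *Let $\Psi\in\mathcal C$, and let $B(t)$ be piecewise continuous in the Hilbert–Schmidt norm, with $\sup_t\|B(t)\|_{HS}<M$. The time-$T$ map of $z'+Az=\Psi(B(t)z)$ belongs to $\mathcal R$.*

**Lemma 5** *For every $L'\in(0,L)$ and integer $r\ge2$, there is a smooth $\Psi\in\mathcal C$ with $\Psi(s)=L's+O(|s|^r)$ as $s\to0$.*

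*Proof* Suppose that $\phi$ is convex or concave. Then its slope tends to $L$ or $-L$ at one end of the real line. Sending $\beta$ to that end in $\phi(\pm s+\beta)-\phi(\beta)$ shows that $Ls$, and hence $L's$, belongs to $\mathcal C$.

Otherwise, let $\varphi$ be the convolution of $\phi$ with a smooth probability density of small support. We may assume that $\varphi$ is neither convex nor concave and that $\sup|\varphi'|>L'$. All derivatives of $\varphi$ of positive order are bounded, and

$$
\varphi_{p,\beta}(s)=\varphi(ps+\beta)-\varphi(\beta)
$$

belongs to $\mathcal C$ for $|p|\le1$. Write $\jmath(\Psi)=(\Psi^{(j)}(0))_{j=2}^r$.

We claim that the convex hull of the vectors $\jmath(\varphi_{p,\beta})$ contains a ball $B_\delta$. If not, there is a vector $(a_j)\ne0$ such that

$$
\sum_{j=2}^ra_jp^j\varphi^{(j)}(\beta)\ge0\qquad(|p|\le1,\ \beta\in\mathbb R).
$$

Let $i$ be the least index with $a_i\ne0$. Dividing by $p^i$ and letting $p\downarrow0$ shows that $\varphi^{(i)}$ has one sign. This is excluded if $i=2$. If $i\ge3$, then $\varphi^{(i-2)}$ is bounded and convex or concave, hence constant. Then $\varphi$ is a Lipschitz polynomial, hence affine, which is also excluded. This proves the claim.

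Choose $L''\in(L',\sup|\varphi'|)$ and $\alpha\in(0,1)$ with $(1-\alpha)L''-\alpha L>L'$. Since $\varphi'''$ is bounded, $\varphi''$ tends to $0$ along any maximizing sequence of $|\varphi'|$. Hence some $\Psi_0=\varphi_{\pm1,\beta}$ satisfies $\Psi_0'(0)>L''$ and $|\Psi_0''(0)|<\alpha\delta/2$. For large $\kappa$, the vector

$$
-\frac{1-\alpha}{\alpha}\big(\kappa^{2-j}\Psi_0^{(j)}(0)\big)_{j=2}^r
$$

lies in $B_\delta$. It therefore equals $\jmath(\Psi_1)$ for a finite convex combination $\Psi_1$ of the functions $\varphi_{p,\beta}$. The function

$$
\Psi=(1-\alpha)\Psi_0+\alpha\kappa^{-2}\Psi_1(\kappa\,\cdot)\in\mathcal C
$$

has $\jmath(\Psi)=0$ and $\Psi'(0)>L'$. Multiply it by $L'/\Psi'(0)$. □

### 6.3 Linear control of the low modes

For $\mu>0$, let $\mathcal G_m(\mu)$ be the semigroup of all propagators $y(0)\mapsto y(T)$ of

$$
y'=(-A+B(t))y\quad\text{in }X_m,
$$

where $T\ge0$ and $B$ is piecewise continuous with $\|B(t)\|_{HS}\le\mu$.

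**Lemma 6** *Suppose that $\lambda_{k+1}-\lambda_k<2\mu$ for $k<m$.*

(i) *If $g:X_m\to X_m$ is linear and $\det g>0$, then $cg\in\mathcal G_m(\mu)$ for all sufficiently small $c>0$.*

(ii) *If also $\lambda_1+\dots+\lambda_m<\sqrt m\,\mu$, then $\sigma\,\mathrm{Id}\in\mathcal G_m(\mu)$ for some $\sigma>1$.*

*Proof* For $i\ne j$, put $E_{ij}y=y_je_i$. The constant control $B=\beta E_{ij}$, with $|\beta|\le\mu$, has propagator

$$
e^{-tA}\Big(\mathrm{Id}+\beta\int_0^te^{(\lambda_i-\lambda_j)s}\,ds\;E_{ij}\Big).\tag{6.3}
$$

*Step 1: exchange of two modes.* Fix $k<m$ and put $\Gamma=(\lambda_{k+1}-\lambda_k)/2$. Let $\vartheta$ increase from $0$ to $\pi/2$ at speed $\mu-\Gamma$, and set

$$
\ell=\cos\vartheta\,e_{k+1}+\sin\vartheta\,e_k,\qquad\ell^\perp=-\sin\vartheta\,e_{k+1}+\cos\vartheta\,e_k .
$$

Then $\ell'=\vartheta'\ell^\perp$ and $A\ell=(A\ell,\ell)\ell-\Gamma\sin2\vartheta\,\ell^\perp$. The control

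$$
By=-(\vartheta'+\Gamma\sin2\vartheta)(\ell^\perp,y)\,\ell
$$

has $\|B\|_{HS}\le\mu$ and gives $(\ell,y)'=-(A\ell,\ell)(\ell,y)$. Its propagator is diagonal on the other modes and acts on these two as

$$
(y_k,y_{k+1})\longmapsto(a_1y_{k+1},\ a_2y_k+a_3y_{k+1}).
$$

Here $a_1a_2\ne0$, because propagators are invertible.

Precede this map by (6.3) with $(i,j)=(k,k+1)$. The coefficient of $y_{k+1}$ in the second component vanishes if

$$
a_2\beta\int_0^te^{-2\Gamma s}\,ds+a_3e^{-2\Gamma t}=0.
$$

The solution satisfies $|\beta|\le|a_3|/(|a_2|t)$, which is at most $\mu$ for large $t$. Thus $\mathcal G_m(\mu)$ contains the transposition of $e_k$ and $e_{k+1}$, multiplied by an invertible diagonal matrix.

*Step 2: scalars.* A product of these matrices gives $Z\in\mathcal G_m(\mu)$ that permutes all $m$ coordinate axes cyclically. For every invertible diagonal matrix $D$,

$$
(ZD)^{2m}=(\det Z\det D)^2\,\mathrm{Id}.\tag{6.4}
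$$

Taking $D=e^{-tA}$ shows that $\rho\,\mathrm{Id}\in\mathcal G_m(\mu)$ for every sufficiently small $\rho>0$. Taking $D=e^{t(\mu/\sqrt m-A)}$, which is the propagator of $B=(\mu/\sqrt m)\mathrm{Id}$, proves (ii) for large $t$.

*Step 3: all matrices.* By (6.4), the element $(Ze^{-tA})^{2m-1}Z$ of $\mathcal G_m(\mu)$ is a positive multiple of $e^{tA}$. Multiplying (6.3) by it gives a positive multiple of $\mathrm{Id}+sE_{ij}$, for every small $s$ of either sign. Products of these elementary matrices exhaust $SL_m(\mathbb R)$. So $\mathcal G_m(\mu)$ contains a positive multiple of $g$, and Step 2 gives (i). □

**Lemma 7** *Let $\mu<LM$, $g\in\mathcal G_m(\mu)$ and $r\ge2$. There are $\Phi\in\mathcal R$ and a smooth map $\hat g:X_m\to X_m$ such that*

$$
P_m\Phi=\hat g\circ P_m,\qquad\hat g(y)=gy+O(\|y\|^r)\quad(y\to0).
$$

*Proof* Let $B$ be a control for $g$. Choose $L'\in(\mu/M,L)$, take $\Psi$ from Lemma 5, and apply Lemma 4 to $B(t)P_m/L'$. The projection $y=P_mz$ satisfies the closed equation

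$$
y'=-Ay+P_m\Psi(B(t)y/L').
$$

Since $X_m\subset L_\infty(\Omega)$, the right-hand side is smooth in $y$ and equals $(-A+B(t))y+O(\|y\|^r)$. Gronwall's inequality completes the proof. □

## 7 Proofs of Theorems 1–3

### 7.1 Sufficiency

We first write the target into a few modes, with a very small amplitude.

**Lemma 8** *Let $K\subset H$ be compact, $F\in C(K;\mathbb R^q)$ and $\varepsilon>0$. There are $m>q$, $\Phi\in\mathcal R$ and a surjective linear map $\Lambda:X_m\to\mathbb R^q$ such that*

$$
\sup_K|\Lambda P_m\Phi-F|<\varepsilon.
$$

*If $K$ lies in a $J$-dimensional subspace $E$ containing an almost everywhere positive function, one can take $m=J+q$.*

*Proof* Extend $F$ continuously to $H$. Then $F\circ P_n\to F$ uniformly on $K$. By Lemma 1, $F$ is within $\varepsilon/2$ on $K$ of a constant plus a finite sum

$$
G(v)=\sum_ja_j\psi_j((\omega_j,v)),\qquad\psi_j(s)=\phi(s+\beta_j)-\phi(\beta_j),
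$$

with $a_j\in\mathbb R^q$ and $\omega_j\in X_n$ for some $n$. Since $\Lambda$ will be surjective, a final translation supplies the constant. It remains to approximate $G$.

*Step 1: the receiving modes.* We choose $m$, $\tau>0$ and linearly independent $\ell_1,\dots,\ell_q\in X_m$ such that the $\mathbb R^q$-valued function $\tilde\ell=\int_0^\tau S(s)\ell\,ds$ satisfies

$$
\int_\Omega(\zeta\cdot\tilde\ell)_+\,dx>0\quad\text{for every unit vector }\zeta\in\mathbb R^q.\tag{7.1}
$$

We use the fact that a nonzero function orthogonal to a positive function takes both signs.

In the general case, choose $n'$ with $\lambda_{n'}>3\lambda_n$. Take $m=n'+q$, $\tau=1$ and $\ell_i=e_{n'+i}$. Orthogonality to $e_1$ gives (7.1).

If $K\subset E$, take $m=J+q$ and linearly independent $\ell_1^0,\dots,\ell_q^0\in X_m\cap E^\perp$. Put $\ell=e^{\tau A}\ell^0$. Condition (7.1) holds for $\ell^0$, and $\tilde\ell/\tau\to\ell^0$ as $\tau\to0$. By compactness of the unit sphere, (7.1) holds for some small $\tau$, which we fix.

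By (7.1), the convex set $\{\int g\tilde\ell:0\le g\le1\}$ is a neighbourhood of $0$ in $\mathbb R^q$. Hence there are bounded functions $g_j\ge0$ with $\int g_j\tilde\ell=a_j$. For small $\delta>0$, apply Lemma 2 to the functions $\delta g_j$ and $h=(\tilde\ell,1)$. This gives disjoint sets with

$$
\int_{\Omega_j}\tilde\ell\,dx=\delta a_j,\qquad|\Omega_j|\le C\delta.\tag{7.2}
$$

All constants below are independent of $\delta$ and of $v\in K$.

*Step 2: writing the target.* In the general case define $t_0$ by $\delta=e^{-3\lambda_nt_0}$. In the case $K\subset E$ put $t_0=0$. Starting from $z(0)=S(t_0)v$, solve (6.1) on $[0,\tau]$ with

$$
W(t)z=\sum_j1_{\Omega_j}\,(e^{(t_0+t)A}\omega_j,z),\qquad\beta=\sum_j\beta_j1_{\Omega_j}.
$$

We have $\|W(t)\|_{HS}^2\le C\delta e^{2\lambda_nt_0}\le C\delta^{1/3}$. So $\Phi:v\mapsto z(\tau)$ belongs to $\mathcal R$ for small $\delta$.

The functions $s_j(t)=(e^{(t_0+t)A}\omega_j,z(t))$ satisfy

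$$
s_j(0)=(\omega_j,v),\qquad s_j'=\sum_i(e^{(t_0+t)A}\omega_j,1_{\Omega_i})\,\psi_i(s_i).
$$

The coefficients are $O(\delta^{2/3})$, because eigenfunctions are bounded. Thus $s_j(t)\to(\omega_j,v)$ uniformly as $\delta\to0$. Duhamel's formula and (7.2) give

$$
\begin{aligned}
(\ell,z(\tau))&=(S(t_0+\tau)\ell,v)+\sum_j\int_0^\tau(S(\tau-t)\ell,1_{\Omega_j})\,\psi_j(s_j(t))\,dt\\
&=(S(t_0+\tau)\ell,v)+\delta\,G(v)+o(\delta).
\end{aligned}
$$

In the general case the first term is $O(e^{-\lambda_{n'}t_0})=o(\delta)$. In the case $K\subset E$ it is $(\ell^0,v)=0$. Take $\Lambda=\delta^{-1}(\ell,\cdot)$ with $\delta$ small. □

The norm of $\Lambda$ is uncontrolled. The next lemma replaces $\Lambda$ by $P_q$, at the price of a fixed distortion.

**Lemma 9** *Assume* (V) *and $N>q$. There are $\eta>0$ and continuous maps $\chi:\overline B_{4\eta}\to\mathbb R^q$ and $\iota:\overline B_\eta\to\overline B_{2\eta}$, defined on balls of $\mathbb R^q$ and depending only on $\Omega,\nu,\phi,M,q$, such that $\chi\circ\iota=\mathrm{Id}$ and the following holds.*

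*Let $m$ be an integer with $q<m\le N$, let $\Lambda:X_m\to\mathbb R^q$ be linear and surjective, and let $K'\subset H$ be compact with $|\Lambda P_mv|\le3\eta$ on $K'$. Then $\chi\circ\Lambda P_m$ is a uniform limit on $K'$ of maps $P_q\Phi$ with $\Phi\in\mathcal R$.*

*Proof* *Step 1: a fixed amplifier.* Apply Lemmas 6(ii) and 7 on $X_q$, with $\mu$ slightly less than $LM$. We obtain $\sigma>1$ and a smooth map $\hat\sigma(y)=\sigma y+O(|y|^2)$, realized on the first $q$ modes. Put

$$
\chi_n(y)=\hat\sigma^{\,n}(\sigma^{-n}y),\qquad h_n(y)=\sigma^n\hat\sigma(\sigma^{-n-1}y),
$$

where $\hat\sigma^{\,n}$ is the $n$th iterate. Then $\chi_n=h_0\circ\dots\circ h_{n-1}$ and $h_n(0)=0$. For $\eta\le1$ we have $\|Dh_n-\mathrm{Id}\|\le C\eta\sigma^{-n}$ on $\overline B_{8\eta}$.

Fix $\eta$ so small that $\prod_{n\ge0}(1+C\eta\sigma^{-n})\le\frac32$. All the compositions $h_j\circ\dots\circ h_n$ then map $\overline B_{4\eta}$ into $\overline B_{6\eta}$. On $\overline B_{4\eta}$ it follows that

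$$
\|D\chi_n-\mathrm{Id}\|\le\tfrac12,\qquad|\chi_{n+1}(y)-\chi_n(y)|\le\tfrac32|h_n(y)-y|\le C'\sigma^{-n}.
$$

So $\chi_n$ converges uniformly to a map $\chi$ such that $\chi(0)=0$ and $\chi-\mathrm{Id}$ is $\frac12$-Lipschitz. The contraction principle gives the continuous right inverse $\iota$. This is the classical Poincaré–Koenigs construction.

*Step 2: shrinking without distortion.* Choose $\mu<LM$ with $\lambda_{k+1}-\lambda_k<2\mu$ for $k<m$, and an integer $r\ge2$ with $r\lambda_1>\lambda_m$. By Lemma 6(i), there is an integer $a\ge1$ such that $\rho=\sigma^{-a}$ satisfies $\rho\,\mathrm{Id}\in\mathcal G_m(\mu)$. Lemma 7 realizes a map $\hat\rho$ with $\|\hat\rho(y)-\rho y\|\le C_1\|y\|^r$ near $0$.

For $v\in K'$ put $y_0=P_mS(t)v$ and $y_{k+1}=\hat\rho(y_k)$. Then $\|y_0\|\le Ce^{-\lambda_1t}$. For large $t$, as long as $\|y_k\|\le2\rho^k\|y_0\|$, we have

$$
\|\rho^{-k-1}y_{k+1}-\rho^{-k}y_k\|\le2^rC_1\rho^{-1}\rho^{(r-1)k}\|y_0\|^r .
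$$

These bounds are summable in $k$. For large $t$, induction therefore gives $\|\rho^{-k}y_k-y_0\|\le C_2\|y_0\|^r\le\|y_0\|$ for all $k$. Since $e^{tA}y_0=P_mv$,

$$
|\Lambda e^{tA}\rho^{-k}y_k-\Lambda P_mv|\le C_3e^{(\lambda_m-r\lambda_1)t},\tag{7.3}
$$

where $C_3$ is independent of $k$, $t$ and $v$. Given $\varepsilon\in(0,\eta/2)$, fix $t$ so that the right-hand side is less than $\varepsilon$.

*Step 3: moving the signal and amplifying it.* Since $m>q$, the surjection $\Lambda e^{tA}$ can be completed to a matrix $g$ with $\det g>0$ and $P_qg=\Lambda e^{tA}$. By Lemma 6(i), $g_1=\sigma^{-a'}g$ belongs to $\mathcal G_m(\mu)$ for some integer $a'\ge0$. Take $\hat g_1$ from Lemma 7, and put $n=a'+ak$. Then

$$
x_k:=\sigma^nP_q\hat g_1(y_k)=\Lambda e^{tA}\rho^{-k}y_k+O(\rho^{(r-1)k}).
$$

By (7.3), $|x_k-\Lambda P_mv|<2\varepsilon$ on $K'$ for all large $k$.

Let $\Phi\in\mathcal R$ be $S(t)$, followed by $k$ realizations of $\hat\rho$, one of $\hat g_1$, and $n$ of $\hat\sigma$. Then

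$$
P_q\Phi(v)=\hat\sigma^{\,n}(\sigma^{-n}x_k)=\chi_n(x_k).
$$

The assertion follows because $\chi_n\to\chi$ uniformly, $\chi$ is uniformly continuous, and $\varepsilon$ is arbitrary. □

*Proof of Theorem 2 and of sufficiency in Theorems 1 and 3* We may assume that $s=\sup_K|F|>0$. Apply Lemma 8 to $\iota(\eta F/s)$, with an error $\varepsilon<\eta$. The resulting $m$ is at most $N$: in Theorem 1 we have $N=\infty$, and in Theorem 2 we have $m=J+q$.

Now apply Lemma 9 with $K'=\Phi(K)$, and let $\varepsilon\to0$. It follows that $\eta F/s$ is a uniform limit on $K$ of maps $P_q\Phi'$ with $\Phi'\in\mathcal R$. Lemma 3 gives the result with $C_*=1/\eta$.

On $I$ we have $\lambda_n=\pi^2\nu n^2$. Thus (4.1) is equivalent to $N\ge J+1$, and it implies (V) for $q=1$. Since $1\in E_J$, Theorem 2 applies. □

*Remark 2* If $\phi$ is convex, as ReLU is, the function in Lemma 5 is linear. Then $\chi=\mathrm{Id}$ and $\eta$ is arbitrary, so any fixed $R>0$ serves for all targets.

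### 7.2 Necessity

Put $\mu=LM$ and fix an admissible control. Let $\phi_k$ be smooth $L$-Lipschitz functions converging uniformly to $\phi$, and consider the Galerkin system

$$
y'+Ay=P_k\phi_k(W(t)y+b(t)),\qquad y(0)=P_k(u_0-1).\tag{7.4}
$$

As $k\to\infty$, $y(T)\to v(T)$ uniformly for $u_0$ in compact sets (see the Appendix). It therefore suffices to prove the lower bounds for (7.4), with $k$ large and constants independent of $k$.

Write $Y_t(u_0)=y(t)$. This map is $C^1$, and the Jacobian of the right-hand side of (7.4) has Hilbert–Schmidt norm at most $\mu$. In particular, the difference $z$ of two solutions satisfies

$$
\|z'+Az\|\le\mu\|z\|.\tag{7.5}
$$

**Lemma 10** (i) *Suppose that $\lambda_1+\dots+\lambda_j\ge\sqrt j\,\mu$. If $B_r$ is a ball in a $j$-dimensional subspace of $H$ and $U:H\to\mathbb R^j$ is bounded and linear, then*

$$
\operatorname{vol}UY_T(B_r)\le\|U\|^j\operatorname{vol}B_r.
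$$

(ii) *Suppose that $\Gamma=(\lambda_{n+1}-\lambda_n)/2\ge\mu$. Put $\gamma=(\lambda_n+\lambda_{n+1})/2$, $Q_n=\mathrm{Id}-P_n$, and*

$$
V(z)=\sum_{i\le n}(\gamma-\lambda_i)(z,e_i)^2-\Gamma\|Q_nz\|^2 .
$$

*For the difference $z$ of two solutions, $e^{2\gamma t}V(z(t))$ is nondecreasing.*

*Proof* (i) Let $D$ be the Jacobian of the right-hand side of (7.4). By Liouville's formula, the volume spanned by $j$ independent solutions of the variational equation has logarithmic derivative $\sum_{i\le j}((-A+D)\xi_i,\xi_i)$, where the $\xi_i$ are an orthonormal basis of their span. By the variational principle for sums of eigenvalues and the Cauchy–Schwarz inequality, this is at most

$$
-(\lambda_1+\dots+\lambda_j)+\sqrt j\,\mu\le0.
$$

The area formula gives the assertion.

(ii) Write $V(z)=(\Pi z,z)$, where $\Pi e_i=\kappa_ie_i$. For every $i$ we have $\kappa_i(\gamma-\lambda_i)\ge\kappa_i^2$ and $|\kappa_i|\ge\Gamma\ge\mu$. By (7.5),

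$$
\tfrac12\tfrac{d}{dt}V(z)+\gamma V(z)=(\Pi z,(\gamma-A)z)+(\Pi z,z'+Az)\ge\|\Pi z\|^2-\mu\|\Pi z\|\|z\|\ge0.\qquad\square
$$

*Proof of necessity in Theorem 1* Suppose that (V) fails. Let $K$ be the closed unit ball of $X_q$, and let $F(u_0)=u_0/\|u_0\|^{1/2}$, with $F(0)=0$. Assume $\sup_K|f-F|\le\varepsilon$, and put $r=4\varepsilon^2$.

The map $F$ takes $B_r$ homeomorphically onto $B_{2\varepsilon}$. By homotopy invariance of the Brouwer degree, $f(B_r)\supset B_\varepsilon$. Lemma 10(i) gives $\varepsilon\le Rr$, that is, $R\ge1/(4\varepsilon)$.

Suppose next that (G) fails at $n$. Let $K$ be the closed unit ball of $X_{n+1}$. We claim that for every $r\in(0,1]$ there is $u_0\in K$ such that

$$
\|u_0\|=r,\qquad\|Y_T(u_0)-Y_T(0)\|\le C_0r,\tag{7.6}
$$

with $C_0=1$.

For $x\in\overline B_r\subset X_n$, put $u_0=x+(r^2-\|x\|^2)^{1/2}e_{n+1}$ and $z(t)=Y_t(u_0)-Y_t(0)$. The map $x\mapsto P_nz(t)$ is the identity at $t=0$. If $\|x\|=r$, then $V(z(0))>0$, so Lemma 10(ii) gives $P_nz(t)\ne0$ for all $t$. By homotopy invariance of the degree, $P_nz(T)=0$ for some $x$.

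For this $x$ we have $V(z(T))\le0$. Hence $V(z(t))\le0$, and so $\|P_nz\|\le\|Q_nz\|$, throughout $[0,T]$. Since $\lambda_{n+1}>2\mu$, inequality (7.5) yields

$$
\tfrac12\tfrac d{dt}\|Q_nz\|^2\le(-\lambda_{n+1}+\sqrt2\,\mu)\|Q_nz\|^2\le0 .
$$

Thus $\|z(T)\|=\|Q_nz(T)\|\le r$, which proves (7.6).

Take $F(u_0)=(\|u_0\|^{1/2},0,\dots,0)$. If $\sup_K|f-F|\le\varepsilon$, then (7.6) gives $\sqrt r\le2\varepsilon+C_0Rr$. With $r=16\varepsilon^2$ we obtain

$$
R\ge\frac1{8C_0\varepsilon}.\tag{7.7}
$$

This completes the proof of Theorem 1. □

For Theorem 3 the input space has dimension $n$ rather than $n+1$, and both parts of Lemma 10 are needed.

*Proof of necessity in Theorem 3* Suppose that $\mu\le\Gamma=\pi^2\nu(J+\frac12)$, and let $V$ be the form of Lemma 10(ii) with $n=J$. We first show that

$$
V(v)>0\qquad\text{for all }v\in E_J\setminus\{0\}.\tag{7.8}
$$

Let $\bar e_i$ be the orthogonal projection of $e_i=\sqrt2\sin i\pi x$ onto $E_J$. Its value on the cell with midpoint $x_j=(j-\frac12)/J$ is

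$$
\sqrt2\,\frac{\sin(i\pi/2J)}{i\pi/2J}\,\sin i\pi x_j .
$$

The sum $\sum_{j=1}^J\cos l\pi x_j$ is $0$ for integers $0<l<2J$ and is $-J$ for $l=2J$. Therefore $\bar e_1,\dots,\bar e_J$ are orthogonal, and $c_i=\|\bar e_i\|^2$ satisfies

$$
c_i\ge4/\pi^2\quad(i<J),\qquad c_J=8/\pi^2 .
$$

Write $v=\sum_ia_i\bar e_i/\sqrt{c_i}$. Then $(v,e_i)=a_i\sqrt{c_i}$ for $i\le J$, so

$$
V(v)=\sum_{i\le J}\big[(\lambda_{J+1}-\lambda_i)c_i-\Gamma\big]a_i^2 .
$$

For $i=J$ the bracket is $(16/\pi^2-1)\Gamma>0$. For $i<J$ we have $\lambda_{J+1}-\lambda_i\ge4J\pi^2\nu\ge3\Gamma$, so the bracket is at least $(12/\pi^2-1)\Gamma>0$. This proves (7.8).

For $k>J$ we have $V(P_kv)\ge V(v)$. By (7.8) and Lemma 10(ii), the difference $z$ of the solutions with two distinct inputs in $E_J$ satisfies $V(z(T))>0$. Consequently

$$
P_Jz(T)\ne0,\qquad\|z(T)\|\le C_0\|P_Jz(T)\|,\qquad C_0=(1+\gamma/\Gamma)^{1/2}.\tag{7.9}
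$$

In particular, $\Theta=P_JY_T:E_J\to X_J$ is injective. By invariance of domain, $\Theta(B_r)$ is open, and its boundary lies in $\Theta(\partial B_r)$. So it contains the open ball about $\Theta(0)$ of radius $\operatorname{dist}(\Theta(0),\Theta(\partial B_r))$.

On the other hand, since $J\ge2$,

$$
\lambda_1+\dots+\lambda_J=\frac{J(J+1)}3\,\Gamma\ge\sqrt J\,\mu .
$$

By Lemma 10(i), that radius is at most $r$. Together with (7.9), this proves (7.6) on the unit ball of $E_J$. The bound (7.7) follows as before. □

## 8 Capacity of the model

### 8.1 Dimension and small diffusion

*Proof of Corollary 1* The eigenvalues are $\pi^2\nu(k_1^2+\dots+k_d^2)$ with positive integers $k_i$. For $d=1$ the gaps are unbounded. The same holds for $d=2$, because sums of two squares have density zero. So (G) fails for every $M$.

By Legendre's three-square theorem, every positive integer $n\equiv3$ or $6\pmod8$ is a sum of three squares. None of them is zero, since a sum of two squares is never $3$ or $6$ modulo $8$. For $d\ge3$ the spectrum therefore contains all the numbers $\pi^2\nu(d-3+n)$, the first of which is $\lambda_1$. Every gap is thus at most $5\pi^2\nu<2\lambda_1$. Since (V) implies $LM>\lambda_1$, it implies (G). □

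On these cubes, Weyl's law and (V) show that the largest possible number of outputs has order $(LM/\nu)^{2d/(d+4)}$ as $\nu\to0$. On the interval, Theorem 3 shows that the largest possible number of inputs is $LM/(\pi^2\nu)+O(1)$. So the effective width on the interval is finite for every $\nu>0$ and grows like $1/\nu$.

### 8.2 The equation without a bias

The order $M/\nu$ persists for the equation and output layer exactly as in [7].

**Theorem 4** *Let $\Omega=I$, $\phi=\tanh$, $q=1$ and $J\ge2$, and allow only $\theta=0$ and $b_0=0$. The network is stably universal on every compact subset of $E_J$ if $M>2\pi^2\nu(J+1)$. It does not have this property if $M\le\pi^2\nu(J+\frac12)$.*

*Proof* The negative statement follows from Theorem 3. For the positive one, let $\mathcal R'$ be defined like $\mathcal R$, but with $\theta=0$ and without translations. It is closed under composition and contains the maps $S(t)$.

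Put $m=\lfloor J/2\rfloor+1$. We use the modes $e_2,e_4,\dots,e_{2m}$ in place of $e_1,\dots,e_m$. They are orthogonal to $1$. Their first eigenvalue is $4\pi^2\nu<M$, and their gaps are at most $4\pi^2\nu(J+1)<2M$.

*Amplification.* If $W1=0$, the equation is $v'+Av=\tanh(Wv)$. So the proof of Lemma 4 gives a map in $\mathcal R'$ whenever $B(t)1=0$ and all $\beta_i$ in (6.2) vanish.

Lemma 5 also holds with all $\beta_i=0$. Indeed, derivatives of even order then vanish at $0$. The vectors $(p^j\tanh^{(j)}(0))_j$, for odd $j\in[3,r]$ and $|p|\le1$, form a symmetric spanning set, because no Taylor coefficient of $\tanh$ of odd order is zero. Their convex hull therefore contains a ball, and the last part of the proof applies with $\Psi_0=\tanh$.

The proofs of Lemmas 7 and 9 use no other biases and no translations. Hence Lemma 9 holds for $\mathcal R'$ and these modes. Its output $(e_2,v(T))$ equals $(e_2,u(T))$, as required.

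*Writing the target.* It remains to replace Lemma 8. In terms of $v_0=u_0-1\in E_J$, Lemma 1 reduces the target to

$$
G(v_0)=\sum_ja_j\tanh((\omega_j,v_0)+\beta_j).
$$

The chosen modes are odd about $x=\frac12$, and the odd part of $E_J$ has dimension $m-1$. So their span contains a nonzero $\ell^0\perp E_J$. Put $\ell=e^{2A}\ell^0$. The function $\tilde\ell=\int_0^1S(s)\ell\,ds$ is nonzero with mean zero, so there are sets $\Omega_j$ as in (7.2).

For $t>0$, the map $(c,v_0)\mapsto c+S(t)v_0$ is injective on $\mathbb R\times E_J$, since $S(t)$ is injective and $S(t)v_0$ vanishes on $\partial I$. Hence there are $\xi_j\in C([1,2];H)$ with

$$
(\xi_j(t),1+S(t)v_0)=(\omega_j,v_0)+\beta_j\qquad(v_0\in E_J).
$$

Take $W=0$ on $[0,1)$ and $W(t)u=\sum_j1_{\Omega_j}(\xi_j(t),u)$ on $[1,2]$. Both $\|W(t)\|_{HS}$ and the norm of the source term are $O(\sqrt\delta)$. So the control is admissible for small $\delta$, and $v(t)=S(t)v_0+O(\sqrt\delta)$. Duhamel's formula gives $\delta^{-1}(\ell,v(2))\to G(v_0)$ uniformly. The argument at the end of Sect. 7.1 now applies. □

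## 9 Conclusion

With bounded weights and unlimited depth, universality of the diffusion network depends on the activation only through its Lipschitz constant, and on the domain only through its spectrum. Sums of eigenvalues limit the number of outputs, and the first large gap gives the network a finite effective width.

Three questions remain open. The exact constant without a bias is only bracketed by Theorem 4. We do not know when $J+q\le N$ is necessary for step-function inputs with $q\ge2$. Finally, we have not estimated the depth, which in our construction becomes large as $LM$ approaches the critical value.

## Appendix: Proofs of convergence

Both arguments rest on one observation. Let $z^k$ and $z$ be mild solutions of $z'+Az=\mathcal N^k(t,z)$ and $z'+Az=\mathcal N(t,z)$, with $z^k(0)\to z(0)$. Suppose that the nonlinearities are $LM$-Lipschitz in $z$ and uniformly bounded at $z=0$. Suppose also that $\mathcal N^k(t,h)\to\mathcal N(t,h)$ weakly, for almost every $t$ and every $h\in H$. Then

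$$
\|z^k(t)-z(t)\|\le\|z^k(0)-z(0)\|+\varepsilon_k(t)+LM\int_0^t\|z^k-z\|\,ds,
$$

where

$$
\varepsilon_k(t)=\int_0^t\big\|S(t-s)\big[\mathcal N^k(s,z(s))-\mathcal N(s,z(s))\big]\big\|\,ds .
$$

Since $S(t-s)$ is compact for $s<t$, dominated convergence shows that $\varepsilon_k\to0$ pointwise and boundedly. Gronwall's inequality gives $z^k(T)\to z(T)$. The solution maps are equi-Lipschitz, so the convergence is uniform on compact sets of inputs. Taking $\mathcal N^k=P_k\phi_k(W\cdot+\,b)$ proves the convergence of (7.4).

*Proof of Lemma 4* By the observation, it suffices to treat a finite sum (6.2). Apply Lemma 2 with $g_i=\alpha_i$ and with $h$ formed from the first $k$ terms of a dense sequence in $L_1(\Omega)$. This gives disjoint sets $\Omega_i^k$ such that $1_{\Omega_i^k}\to\alpha_i$ weakly-$*$ in $L_\infty(\Omega)$. Put

$$
p^k=\sum_ip_i1_{\Omega_i^k},\qquad\beta^k=\sum_i\beta_i1_{\Omega_i^k},\qquad W^k(t)z=p^k\,B(t)z .
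$$

Let $B(t,x,y)$ be the kernel of $B(t)$. As $t$ varies, the functions $x\mapsto\int|B(t,x,y)|^2dy$ form a relatively compact subset of $L_1(\Omega)$. Therefore

$$
\|W^k(t)\|_{HS}^2\longrightarrow\Big(\sum_i\alpha_ip_i^2\Big)\|B(t)\|_{HS}^2
$$

uniformly in $t$, and $\|W^k(t)\|_{HS}\le M$ for large $k$. With $(W^k,\beta^k)$, the right-hand side of (6.1) is

$$
\sum_i1_{\Omega_i^k}\big[\phi(p_iB(t)z+\beta_i)-\phi(\beta_i)\big],
$$

which converges weakly to $\Psi(B(t)z)$. Lemma 3 and the observation complete the proof. □

## References

1. Chen, S., He, J., Tai, X.-C.: Neural flow operators can approximate any operator: abstract frameworks and universal approximations (2026). arXiv:2605.22557
2. Davies, E.B.: Heat Kernels and Spectral Theory. Cambridge University Press, Cambridge (1989)
3. Dvoretzky, A., Wald, A., Wolfowitz, J.: Relations among certain ranges of vector measures. Pac. J. Math. **1**, 59–74 (1951)
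4. Eden, A., Kalantarov, V., Zelik, S.: Counterexamples to the regularity of Mañé projections and global attractors (2011). arXiv:1108.0217
5. Foias, C., Sell, G.R., Temam, R.: Inertial manifolds for nonlinear evolutionary equations. J. Differ. Equ. **73**, 309–353 (1988)
6. Hanin, B., Sellke, M.: Approximating continuous functions by ReLU nets of minimal width (2017). arXiv:1710.11278
7. Honda, H.: Universal approximation property of a continuous neural network based on a nonlinear diffusion equation. Adv. Contin. Discrete Models **2023**, 43 (2023)
8. Johnson, J.: Deep, skinny neural networks are not universal approximators. In: Proc. ICLR (2019)
9. Kidger, P., Lyons, T.: Universal approximation with deep narrow networks. In: Proc. COLT (2020)
10. Kuehn, C., Kuntz, S.-V.: The influence of the memory capacity of neural DDEs on the universal approximation property (2025). arXiv:2505.07244
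11. Leshno, M., Lin, V.Ya., Pinkus, A., Schocken, S.: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Netw. **6**, 861–867 (1993)
12. Miklavčič, M.: A sharp condition for existence of an inertial manifold. J. Dyn. Differ. Equ. **3**, 437–456 (1991)
13. Oono, K., Suzuki, T.: Graph neural networks exponentially lose expressive power for node classification. In: Proc. ICLR (2020). arXiv:1905.10947
14. Rakotomalala, M., Zimmer, J.: Layered dissipative neural fields: bounding the dimension of the population activity manifold with infinitely many neurons (2026). arXiv:2609.18774
15. Romanov, A.V.: Sharp estimates of the dimension of inertial manifolds for nonlinear parabolic equations. Russ. Acad. Sci. Izv. Math. **43**, 31–47 (1994)
16. Temam, R.: Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd edn. Springer, New York (1997)
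17. Zelik, S.: Inertial manifolds and finite-dimensional reduction for dissipative PDEs (2013). arXiv:1303.4457
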